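# Interior Methods for Nondifferentiable Minimax Problems: A Trade-off Between Projections and Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Lipschitz convex–concave minimax problems whose feasible set lies in the unit ball, contains a known ball of radius $\sigma$, and is accessible only through projections. A method is called interior if it evaluates subgradients only at feasible points. For fixed $\sigma$, accuracy $\epsilon$ can be reached with $O(\epsilon^{-2})$ exact subgradients and $O(\epsilon^{-1})$ projections by an exterior method and, for minimization problems, by an interior one. We prove that no deterministic interior method achieves this for minimax problems of high dimension. If $\sigma\le1/4$ and $\epsilon$ is small, such a method with $K\le c\epsilon^{-2}$ projections and $Q$ subgradients must have $Q^2K\ge c\sigma^{-2}\epsilon^{-6}$. With stochastic subgradients, it must have $QK\ge c\sigma^{-2}\epsilon^{-4}$. A new interior method attains the latter bound up to a logarithmic factor, once $K$ is at least of order $(\sigma\epsilon)^{-1}\log(1/\epsilon)$.

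**Key Words.** Minimax problems, saddle points, interior methods, exterior methods, oracle complexity.

## 1. Introduction

Constrained saddle-point problems are often solved by alternating unconstrained computations with occasional corrections for the constraints. Interior methods remain in the feasible set, which matters when the payoff cannot be evaluated elsewhere. Exterior methods may leave it, and so need not enforce the constraints at every step (Refs. 1–2).

Strodiot and Nguyen (Ref. 3) sought to combine the advantages of the two families for nondifferentiable minimax problems, as had been done in mathematical programming. Under the Slater condition, the solutions of their exponential penalty subproblems are eventually feasible. Their analysis does not count the work spent on the subproblems or restrict the points visited in solving them. We ask the corresponding quantitative question: can a method remain feasible throughout and still be as economical as an exterior method?

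We count subgradients of the payoff and projections onto the feasible set. The projected subgradient method is interior and uses $O(\epsilon^{-2})$ of each, even with stochastic subgradients (Refs. 4–5). In high dimension, this number of subgradients is optimal (Ref. 6). For minimization, Thekumparampil et al. (Ref. 7) reduced the number of projections to $O(\epsilon^{-1})$, but their method evaluates the objective at infeasible points. For stochastic minimax problems, Giang-Tran and Shafiee (Ref. 8) obtain $O(\epsilon^{-2})$ bounds with combinations of projection and linear minimization oracles.

We show that the answer is positive for minimization and negative for minimax problems. For a fixed inner radius, the orders are as follows.

| Problem and method | Oracle | Projections $K$, subgradients $Q$ |
|---|---|---|
| Minimax, exterior | exact | $K=O(\epsilon^{-1})$, $Q=O(\epsilon^{-2})$ |
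| Minimization, interior | exact | $K=O(\epsilon^{-1})$, $Q=O(\epsilon^{-2})$ |
| Minimax, interior | exact | $Q^2K=\Omega(\epsilon^{-6})$ |
| Minimax, interior | stochastic | $QK=\Omega(\epsilon^{-4})$ |

The lower bounds concern deterministic methods in high dimension with $K\le c\epsilon^{-2}$. They show that such an interior method cannot improve the order of the projection count of the projected subgradient method without worsening the order of its subgradient count.

Section 2 describes the model. Section 3 gives a basic procedure and the first two rows of the table. Section 4 contains the lower bounds, which are the main result. Section 5 gives an interior method that nearly attains the stochastic bound. The proofs are collected in Section 6.

## 2. Problem Formulation and Assumptions

Let $C\subset\mathbb R^n$ and $D\subset\mathbb R^m$ be closed convex sets, let $S=C\times D$, and let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$. All norms are Euclidean. For $z=(x,y)$ and $a=(x',y')$, put

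$$T(z)=\partial_xf(x,y)\times\partial_y(-f)(x,y),\qquad G_a(z)=f(x,y')-f(x',y),$$

$$\operatorname{gap}(z)=\max_{a\in S}G_a(z).$$

The gap is nonnegative on $S$ and vanishes exactly at the saddle points.

**Problem (P).** Given $\epsilon\in(0,1)$, find $z\in S$ with $\operatorname{gap}(z)\le\epsilon$.

The following assumptions hold throughout.

(A1) $f$ is convex in $x$ and concave in $y$.

(A2) $\|g\|\le1$ for all $z$ and all $g\in T(z)$.

(A3) $S$ lies in the unit ball, and each of $C$, $D$ contains the ball of radius $\sigma>0$ about the origin.

Assumption (A3) is a quantitative Slater condition. By (A1) and (A2), $G_a(z)$ is convex in $z$ and $\sqrt2$-Lipschitz in each of $z$ and $a$. Moreover,

$$G_a(z)\le\langle g,z-a\rangle\qquad\text{for } g\in T(z).\tag{1}$$

A method knows $n,m,\sigma,\epsilon$, and obtains all other information from two oracles. The *projection oracle* returns the projection $\Pi_S(z)$ of a point $z$ onto $S$. The subgradient oracle is of one of two kinds.

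- An *exact oracle* returns $f(z)$ and some $g\in T(z)$.
- A *stochastic oracle* returns a freshly drawn random vector $g$ with $\mathbb Eg\in T(z)$ and $\mathbb E\|g\|^2\le1$.

An *instance* consists of $f$, $C$, $D$, and the subgradient oracle. Methods are deterministic, in that each action is a function of the answers received. Their memory and arithmetic are unrestricted.

**Definition 2.1.** A method *solves* (P) *with budget* $(K,Q)$ if, on every instance, it makes at most $K$ projections and $Q$ subgradient calls and returns a solution of (P). With a stochastic oracle, a solution is required with probability at least $2/3$. The method is *interior* if, on every instance and with probability one, all its subgradient calls are made at points of $S$.

A method not subject to the last requirement is called *exterior*. *Minimization* is the case in which the variable $y$ is absent.

## 3. Basic Procedure and Convergence Theorems

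All our methods use one primal–dual procedure. As in gradient sliding (Ref. 9), many subgradient steps may be taken between calls to the other oracle.

Fix $\lambda>0$ and a set $\Omega=tS$ with $0<t\le1$. A projection onto $\Omega$ costs one projection onto $S$. The state is a triple $W=(z,p,u)$, where $z$ is a free point, $p\in\Omega$, and $u$ is a multiplier for the equation $z=p$.

**Cycle $(\theta,N)$.** Put $h=1/N$. Repeat the following *pass* until $N$ subgradient steps have been made.

*Step 1.* While $\|z-p\|\le\lambda$ and fewer than $N$ steps have been made in the cycle, put $z_j=z$, obtain a vector $g_j$, and replace $z$ by

$$z_j^+=z_j-h(\theta g_j+u/4).$$

*Step 2.* Let $I$ be the possibly empty set of steps made in this pass. Put

$$\ell=h|I|,\quad e=z-p,\quad p^+=\Pi_\Omega(p+e/4+\ell u/4),\quad d=h\sum_{j\in I}(z_j^+-p^+).$$

Replace the state by $(z-e/4,\;p^+,\;u+d/4)$.

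Each pass uses one projection. Unless stated otherwise, $g_j$ is the answer of the oracle at $z_j$.

Let $\mathcal N_\Omega$ denote the normal cone of $\Omega$, and define

$$\mathcal M_\theta(z,p,u)=\big(\theta T(z)+u/4,\;\;\mathcal N_\Omega(p)-u/4,\;\;(p-z)/4\big).$$

**Lemma 3.1.** A cycle has finitely many passes. Let $W^0$ be its initial state.

(a) Let the $g_j$ be arbitrary vectors. For $a\in\Omega$, put $\hat a=(a,a,0)$ and

$$c_j(a)=\langle g_j,z_j-a\rangle+2\|z_j^+-z_j\|.$$

The state $W$ after $k$ passes satisfies

$$\|W-\hat a\|^2+\frac{k\lambda^2}8+2h\theta\sum_jc_j(a)\le\|W^0-\hat a\|^2+\frac{\lambda^2}4+h^2\theta^2\sum_j(\|g_j\|+2)^2,\tag{2}$$

where the sums run over the steps already made.

(b) Let $g_j$ be the answer at $z_j$ of an exact or stochastic oracle. Suppose that $R\in\mathcal M_\theta(W^\circ)$ and $\|R\|\le\lambda/200$. Then the final state $W$ and the number $k$ of passes satisfy

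$$\mathbb E\big[\|W-W^\circ\|^2+k\lambda^2/16\big]\le\|W^0-W^\circ-R\|^2+\lambda^2/4+4\theta^2/N.\tag{3}$$

Part (a) yields the next two theorems. Part (b) is needed in Section 5.

**Theorem 3.1.** With an exact oracle, there is an exterior method that solves (P) with $K=O(\epsilon^{-1})$ and $Q=O(\epsilon^{-2})$.

**Theorem 3.2.** For minimization with an exact oracle, there is an interior method that solves (P) with

$$K=O\big((\sigma\epsilon)^{-1}\big),\qquad Q=O\big(\epsilon^{-2}+(\sigma\epsilon)^{-1}\big).$$

**Comment.** Theorem 3.1 is the minimax counterpart of the bound in Ref. 7. Theorem 3.2 shows that, for fixed $\sigma$, the infeasible evaluations of Ref. 7 can be avoided. Its proof evaluates $f$ at running averages, a device of Nesterov and Shikhman (Ref. 10) and Cutkosky (Ref. 11). The multiplier keeps these averages feasible even when the points being averaged are not.

## 4. Main Result

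The two preceding theorems cannot be combined.

**Theorem 4.1.** There is an absolute constant $c>0$ with the following property. Let

$$0<\sigma\le1/4,\qquad0<\epsilon\le c,\qquad1\le K\le c\epsilon^{-2},$$

and let $n,m$ be sufficiently large in terms of $\sigma,\epsilon,K,Q$. Suppose that a deterministic interior method solves (P) with budget $(K,Q)$.

(i) If the oracle is exact, then $Q^2K\ge c\,\sigma^{-2}\epsilon^{-6}$.

(ii) If the oracle is stochastic, then $QK\ge c\,\sigma^{-2}\epsilon^{-4}$.

**Corollary 4.1.** Let $\sigma\le1/4$ and $\epsilon\le c$. In sufficiently high dimension, a deterministic interior method that solves (P) with an exact oracle and budget $K\ge1$, $Q\le A\epsilon^{-2}$ has

$$K\ge c\min\{1,(A\sigma)^{-2}\}\,\epsilon^{-2}.$$

**Comment.** In the hard instance, the method must discover about $\epsilon^{-2}$ blocks of $x$-directions in order. The rate at which a block is disclosed is bounded in terms of the *smallest* displacement of $y$ along the directions attached to the earlier blocks. Between two projections, feasibility limits the Euclidean norm of the displacement along newly found directions. Discovery therefore slows down until the next projection.

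The proof uses the resisting oracle of Ref. 6 and, for (ii), the random disclosure of coordinates of Arjevani et al. (Ref. 12). The observation that feasibility confines a method to a convex hull appears, for linear minimization oracles, in Ref. 13.

## 5. Rate of Convergence of an Interior Method

**Theorem 5.1.** There is an absolute constant $c'$ such that, whenever

$$c'\,\frac{\log(2/\epsilon)}{\sigma\epsilon}\le K\le\epsilon^{-2},$$

an interior method solves (P) with budget $(K,Q)$, where

$$Q\le c'\,\frac{\log(2/\epsilon)}{\sigma^2\epsilon^4K}.$$

This holds in every dimension, for both exact and stochastic oracles.

The method is as follows. Put

$$\eta=\epsilon/480,\qquad\Omega=(1-\eta)S,\qquad\lambda=\sigma\eta,\qquad\delta=960\log(1/\eta)/K,$$

$$\rho=1+\delta,\qquad\beta=\rho^{-2},\qquad\theta_k=\delta\rho^{k-1},\qquad N_k=\lceil\theta_k^2/\lambda^2\rceil.$$

Let $J$ be the first index with $\theta_J\ge\delta/\eta$. Start from $W=0$. For $k=1,\dots,J$, replace $(z,p,u)$ by $\beta(z,p,\rho u)$ and perform Cycle $(\theta_k,N_k)$. Return the weighted average of the points $z_j$ of the last $\lceil1/\delta\rceil$ cycles, each point of cycle $k$ having weight $\theta_k/N_k$. If more than $K$ projections would be needed, stop and return $0$.

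**Comment.** The contraction toward the origin is an anchoring step in the manner of Halpern (Ref. 14). We compare the method with an ideal sequence, defined by exact resolvents, whose residuals stay well below $\lambda$. By (3), each projection consumes a fixed amount of the squared distance to that sequence. This bounds the number of projections.

**Remark 5.1.** For stochastic oracles, Theorems 4.1 and 5.1 match up to one logarithmic factor throughout their common range, including the dependence on $\sigma$. For exact oracles, a gap remains. With $\sigma$ fixed and $K$ of order $\epsilon^{-1}\log(1/\epsilon)$, the least $Q$ lies between $\epsilon^{-5/2}$ and $\epsilon^{-3}$, up to logarithmic factors.

## 6. Proofs of Theorems, Corollaries, and Lemmas

**Proof of Lemma 3.1.** Let $W^\circ=(z^\circ,p^\circ,u^\circ)$ with $p^\circ\in\Omega$. Let $\nu\in\mathcal N_\Omega(p^\circ)$ and $e^\circ=z^\circ-p^\circ$. For one pass, put

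$$s=p^+-p,\qquad r=\max\{\lambda,\|e\|\},\qquad\Delta_j=z_j^+-z_j.$$

Let $\chi=1$ if the pass is the last of the cycle, and $\chi=0$ otherwise. If $\chi=0$, then $\|e\|>\lambda$; hence $\|e\|^2\ge r^2-\chi\lambda^2$ in both cases. Every $z_j^+$ of the pass is within $r$ of $p$, so $\|d\|\le r+\|s\|$.

Consider $V=\|W-W^\circ\|^2$. Step 1 changes $V$ by

$$-2h\sum_I\langle\theta g_j+u/4,z_j^+-z^\circ\rangle-\sum_I\|\Delta_j\|^2.$$

In Step 2, the updates of $z$ and $u$ change $V$ by

$$-\tfrac12\langle e,z-z^\circ\rangle+\tfrac1{16}\|e\|^2+\tfrac12\langle d,u-u^\circ\rangle+\tfrac1{16}\|d\|^2.$$

By the projection inequality and $\langle\nu,p^+-p^\circ\rangle\le0$, the update of $p$ changes $V$ by at most

$$2\langle e/4+\ell u/4-\ell\nu,p^+-p^\circ\rangle-\|s\|^2.$$

The terms containing $e$, together with $-\|s\|^2$, add up to

$$-\tfrac7{16}\|e\|^2+\tfrac12\langle e,s+e^\circ\rangle-\|s\|^2\le-\tfrac14\|e\|^2-\tfrac12\|s\|^2+\|e^\circ\|^2.$$

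The terms containing $u$ add up to $\frac12\ell\langle u,e^\circ\rangle$, because

$$d=h\sum_I(z_j^+-z^\circ)-\ell(p^+-p^\circ)+\ell e^\circ.\tag{4}$$

Consequently, the value $V^+$ after the pass satisfies

$$\begin{aligned}V^+-V\le{}&-\sum_I\big[2h\theta\langle g_j,z_j^+-z^\circ\rangle+\|\Delta_j\|^2\big]\\&+\tfrac12\ell\langle u,e^\circ\rangle-\tfrac12\langle d,u^\circ\rangle-2\ell\langle\nu,p^+-p^\circ\rangle\\&-\tfrac18r^2-\tfrac38\|s\|^2+\|e^\circ\|^2+\tfrac14\chi\lambda^2.\end{aligned}\tag{5}$$

Take $W^\circ=\hat a$ and $\nu=0$. The second line vanishes, and a pass with $I=\emptyset$ decreases $V$ by at least $\lambda^2/8$. Since at most $N$ passes have $I\ne\emptyset$, the cycle is finite. Furthermore,

$$2h\theta\langle g_j,z_j^+-a\rangle+\|\Delta_j\|^2\ge2h\theta c_j(a)-h^2\theta^2(\|g_j\|+2)^2.$$

Summing (5) proves (a).

For (b), write $R=(\theta g^\circ+u^\circ/4,\;\nu-u^\circ/4,\;-e^\circ/4)$ with $g^\circ\in T(z^\circ)$. By (4), the first two lines of (5) are at most

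$$\sum_I\big[-2h\langle R,\tilde W_j-W^\circ\rangle+\omega_j\big],$$

where $\tilde W_j=(z_j^+,p^+,u)$ and

$$\omega_j=-2h\theta\langle g_j-g^\circ,z_j-z^\circ\rangle+h^2\theta^2\|g_j-g^\circ\|^2.$$

Since $T$ is monotone, $\mathbb E\omega_j\le4h^2\theta^2$.

Over the whole cycle, $p$ moves by at most $\sum\|s\|$ and $u$ by at most $\frac14\sum(r+\|s\|)$, the sums being over passes. Also, $\|z_j^+-z^0\|\le2\sum r+\sum\|s\|$, because $\|z^0-p^0\|$ is at most the first value of $r$. Thus $\|\tilde W_j-W^0\|\le3\sum(r+\|s\|)$, and

$$-2h\sum_j\langle R,\tilde W_j-W^\circ\rangle\le-2\langle R,W^0-W^\circ\rangle+6\|R\|\sum(r+\|s\|).$$

Since $\|e^\circ\|\le4\|R\|$, each pass satisfies

$$6\|R\|(r+\|s\|)-\tfrac18r^2-\tfrac38\|s\|^2+\|e^\circ\|^2\le-\tfrac3{32}r^2+328\|R\|^2\le-\tfrac1{16}\lambda^2.$$

Finally,

$$\|W^0-W^\circ\|^2-2\langle R,W^0-W^\circ\rangle\le\|W^0-W^\circ-R\|^2.$$

Summing (5) and taking expectations gives (3). □

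**Proof of Theorem 3.1.** Take $\Omega=S$, $J=\lceil22/\epsilon\rceil$, and $\lambda^2=1/J$. Starting from $W=0$, perform Cycle $(1,J)$ a total of $J$ times. This uses $J^2$ subgradients. Let $k$ be the number of projections and $u$ the final multiplier.

Associate with each step $j$ the point $p_j^+$ computed at the end of its pass. Let $\bar z$ and $\bar p\in S$ be the averages of the $z_j^+$ and the $p_j^+$. The multiplier update gives $\bar z-\bar p=4u/J$.

By (1), $c_j(a)\ge G_a(z_j^+)$. Summing (2), we obtain, for all $a\in S$,

$$\|u\|^2+k/(8J)+2JG_a(\bar z)\le2+\tfrac14+9\le12.$$

Moreover,

$$2J\big(G_a(\bar p)-G_a(\bar z)\big)\le8\sqrt2\|u\|\le\|u\|^2+32.$$

Hence $k/(8J)+2JG_a(\bar p)\le44$. This gives $\operatorname{gap}(\bar p)\le\epsilon$. Taking $a=\bar p$ gives $k\le352J$. □

**Proof of Theorem 3.2.** Take

$$\Omega=S,\quad\theta=\sigma/20,\quad J=\lceil7/(\theta\epsilon)\rceil,\quad\lambda^2=1/J,\quad N=\lceil J\theta^2\rceil.$$

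Starting from $W=0$, perform Cycle $(\theta,N)$ a total of $J$ times, numbering the steps consecutively from $1$. Define

$$A_j=\frac N\theta+j,\qquad\bar x_j=\frac1{A_j}\sum_{i\le j}z_i^+,\qquad x_j=\frac{A_{j-1}\bar x_{j-1}+z_j}{A_j}.$$

At step $j$, obtain $g_j\in\partial f(x_j)$. Return the last $\bar x_j$.

Let $a$ minimize $f$ on $S$. Convexity gives

$$A_{j-1}\big(f(x_j)-f(\bar x_{j-1})\big)+f(x_j)-f(a)\le\langle g_j,z_j-a\rangle.$$

Also, $A_j(f(\bar x_j)-f(x_j))\le\|z_j^+-z_j\|$ and $f(0)-f(a)\le1$. Therefore

$$\sum_{i\le j}c_i(a)\ge A_j\big(f(\bar x_j)-f(a)\big)-N/\theta.$$

At the end of any pass, after a total of $j$ steps and $k$ projections, (2) now yields

$$\|u\|^2+k/(8J)+2h\theta A_j\big(f(\bar x_j)-f(a)\big)\le14.\tag{6}$$

At that moment, $A_j\bar x_j=\sum_{i\le j}p_i^++4Nu$. Since $0\in S$, the distance from $\bar x_j$ to $S$ is at most $4N\|u\|/A_j$. Thus

$$\|u\|^2+k/(8J)\le14+8\theta\|u\|,$$

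which implies $\|u\|\le4$ and $k\le125J$.

We next check feasibility. The vector $A_jx_j$ is a sum of $j$ terms. Those from completed passes add up to the sum of the corresponding $p_i^+$, plus $4Nu$. At most $N$ terms come from the current pass, and each is within $\lambda\le1$ of the current $p$. So $A_jx_j$ is a sum of $j$ points of $S$ and a vector of norm at most $17N\le\sigma N/\theta$. By (A3) and convexity, $x_j\in S$. The same argument applies to the output.

At the end, $hA_j\ge J$, so (6) bounds the error by $7/(\theta J)\le\epsilon$. The number of subgradients is $JN\le J+J^2\theta^2$. □

**Proof of Theorem 4.1.** Put $\gamma=4\epsilon$ and $M=\lfloor1/(4\gamma^2)\rfloor$. For $c$ small enough,

$$M-1\ge\epsilon^{-2}/100,\qquad K+1\le(M-1)/6.\tag{7}$$

Let $L=\lceil\sqrt M/\sigma\rceil$ in case (i), and $L=1$ in case (ii).

Let $C$ be the ball of radius $1/2$. Write $y=y_0w_0+y^\perp$, where $w_0$ is the first coordinate vector and $y^\perp\perp w_0$. Put

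$$D=\{y:\ |y_0|\le1/2,\ \|y^\perp\|\le1/2\}.$$

Then (A3) holds. We shall choose orthonormal vectors $v_{b,i}\in\mathbb R^n$ and orthonormal vectors $w_b\in\mathbb R^m$ orthogonal to $w_0$. We call these the *directions* and order them as

$$v_{1,1},\dots,v_{1,L},\;w_1,\;v_{2,1},\dots,v_{2,L},\;w_2,\;\dots,\;w_{M-1},\;v_{M,1},\dots,v_{M,L}.\tag{8}$$

The vectors $v_{b,1},\dots,v_{b,L}$ form *block* $b$. Define

$$\xi_{b,i}=\sqrt L\langle v_{b,i},x\rangle,\qquad\zeta_0=y_0-\tfrac12+\gamma,\qquad\zeta_j=\langle w_j,y\rangle\quad(1\le j<M).$$

Consider weights $\pi=(\pi_{b,i})$ and $\kappa=(\kappa_0,\dots,\kappa_{M-1})$ subject to

$$0\le\pi_{b,i}\le1/L,\qquad\sum\pi_{b,i}\le1,\qquad\kappa_j\ge0,\qquad\sum\kappa_j\le2.$$

Let $P_j$ be the total weight of $\pi$ on the blocks $b>j$, and put

$$\Phi(\pi,\kappa)=\sum_{b,i}\pi_{b,i}(\gamma-\xi_{b,i})+\sum_j\kappa_j(\zeta_j-\gamma P_j),$$

$$f(x,y)=\tfrac13\max_\pi\min_\kappa\Phi=\tfrac13\min_\kappa\max_\pi\Phi.\tag{9}$$

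The first expression in (9) is a maximum of affine functions of $x$, and the second is a minimum of affine functions of $y$. Hence (A1) holds. Since $L\|\pi\|^2\le1$, the function $3f$ is $1$-Lipschitz in $x$; it is also $2$-Lipschitz in $y$. Hence (A2) holds. By (9), every saddle point $(\pi,\kappa)$ of $\Phi$ gives

$$-\tfrac13\Big(\sqrt L\sum\pi_{b,i}v_{b,i},\;\sum\kappa_jw_j\Big)\in T(x,y).\tag{10}$$

**Claim 6.1.** If $x$ is orthogonal to block $M$, then $\operatorname{gap}(x,y)>\epsilon$.

*Proof.* The points

$$x^*=\gamma L^{-1/2}\sum v_{b,i},\qquad y^*=w_0/2+\gamma\sum_{j\ge1}w_j$$

are feasible. At $x^*$, every $\xi_{b,i}$ equals $\gamma$; taking $\kappa=0$ gives $f(x^*,y)\le0$. At $y^*$, every $\zeta_j$ equals $\gamma$; putting weight $1/L$ on each member of block $M$ gives $f(x,y^*)\ge\gamma/3>\epsilon$. □

For a point $z$, let $b=b(z)$ be the least index such that $z$ is orthogonal to all directions after block $b$. Let $H$ be the longest final segment of block $b$ to which $z$ is orthogonal. It may be empty.

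**Claim 6.2.** At $z$, there is a saddle point $(\pi,\kappa)$ with the following properties, where $\alpha$ is the total weight of $\pi$ on $H$.

(a) $\pi$ vanishes after block $b$, and $\kappa_j=0$ for $j>b$. If $b<M$, then $\kappa_b=0$ unless every member of $H$ has weight $1/L$.

(b) Within $H$, only the first $\lceil\alpha L\rceil$ members have positive weight.

(c) If $\alpha>0$, then $\zeta_j\ge\gamma\alpha$ for $0\le j<b$.

*Proof.* Take a saddle point of the restricted game in which $\pi$ vanishes after block $b$ and $\kappa_j=0$ for $j\ge b$. The function $\Phi$ depends on the weights in $H$ only through their sum. We may therefore rearrange them to obtain (b).

The coefficient of each such weight is $\gamma(1-\sum_{j<b}\kappa_j)$. If $\alpha>0$, optimality of $\pi$ makes this coefficient nonnegative, so $\sum\kappa_j\le1<2$. Optimality of $\kappa$ then gives $\zeta_j\ge\gamma P_j\ge\gamma\alpha$ for $j<b$. This is (c).

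If $b=M$, we are done. Otherwise, the coefficients of $\kappa_j$ vanish for $j\ge b$. Thus $\kappa$ remains optimal in the full game for any admissible value of $\kappa_b$. It remains to choose that value so that $\pi$ stays optimal.

If every member of $H$ has weight $1/L$, in particular if $H$ is empty, put $\kappa_b=2-\sum_{j<b}\kappa_j$. The coefficients of $\pi$ after block $b$ become $-\gamma$, and the others are unchanged. Thus $\pi$ is optimal.

If some member of $H$ has weight below $1/L$, put $\kappa_b=0$. All later weights have the same coefficient as that member. If $\pi$ were not optimal, there would be an improving $\pi'$ arbitrarily close to it. Transferring the later weights of $\pi'$ to that member would improve $\pi$ in the restricted game, a contradiction. □

Fix such a saddle point as a function of $(\xi,\zeta)$. In case (i), the oracle returns $f(z)$ and (10).

In case (ii), it returns (10), with one modification when $\alpha>0$. Here $H=\{v_{b,1}\}$, and the weight $\pi_{b,1}=\alpha$ is replaced by $1/\alpha$ with probability $\alpha^2$ and by $0$ otherwise. This oracle is unbiased, and its second moment is at most $(1+1+4)/9\le1$.

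At any stage of a run, the *disclosed* directions are those in the shortest initial segment of (8) containing every direction that has appeared with a nonzero coefficient in a subgradient answer.

**Claim 6.3.** The directions can be chosen so that, in every run, each query and the output are orthogonal to the directions then undisclosed. The same holds for each projection answer.

*Proof.* Simulate the method within its budget, treating undisclosed coordinates as zero when computing subgradient answers. Each subgradient call has at most two outcomes. The tree of simulated runs therefore contains at most $2^Q(K+Q+1)$ queries and outputs.

The points submitted before the $k$th direction is disclosed depend only on the first $k-1$ directions. Choose the $k$th direction, in the appropriate factor space, orthogonal to all these points, to the earlier directions, and to $w_0$. This is possible for large $n,m$. With these choices, the simulated runs are the actual runs.

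Projection onto $S$ only rescales $x$ and $y^\perp$ and truncates $y_0$. It therefore preserves the required orthogonality. □

Let $X$ be the number of disclosed vectors $v_{b,i}$, divided by $L$. The projections divide a run into at most $K+1$ *periods*. Let $X_0$ be the value of $X$ at the start of the current period.

**Claim 6.4.** A subgradient call increases $X$ by at most $\min\{1,\alpha+1/L\}$. In case (ii), it increases $X$ with probability at most $\alpha^2$. Whenever an increase is possible,

$$\alpha^2\big(\lfloor X\rfloor-\lfloor X_0\rfloor\big)\le16\sigma^2.\tag{11}$$

*Proof.* By Claim 6.3, the last direction not orthogonal to the query, if there is one, is already disclosed. The first two assertions then follow from Claim 6.2(a),(b). An increase requires $\alpha>0$ and $b>X$.

Let $D'\subset D$ be the convex hull of the ball of radius $\sigma$ and the $y$-parts of the projection answers received so far. Replacing $D$ by $D'$ gives another admissible instance, on which all these answers are unchanged. The run so far has positive probability on that instance too. Since the method is interior, its query satisfies $y\in D'$.

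We can thus write

$$y=(1-t)y'+ty'',\qquad0\le t\le1,\qquad\|y''\|\le\sigma,$$

where $y'$ is a convex combination of those $y$-parts. If there are none, take $t=1$. Since $\sigma\le1/4$, we have $y_0\le1/2-t/4$. Claim 6.2(c) gives $\zeta_0>0$, and hence $t<4\gamma$.

For $j>X_0$, the direction $w_j$ was undisclosed at the start of the period. It is therefore orthogonal to $y'$, and

$$\sum_{j>X_0}\zeta_j^2\le t^2\sigma^2\le16\gamma^2\sigma^2.$$

By Claim 6.2(c), each index with $X_0<j<b$ contributes at least $\gamma^2\alpha^2$ to this sum. There are at least $\lfloor X\rfloor-\lfloor X_0\rfloor$ such indices, which proves (11). □

We now complete the proof of the theorem. Write $\mu=X-X_0$, and let $\mu_1,\mu_2,\dots$ be its values at the ends of the periods. By Claims 6.1 and 6.3, success requires $\sum\mu_i>M-1$.

*Case (i).* If $\mu\ge2$, Claim 6.4 and the choice of $L$ bound the increase of $\mu$ in one call by

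$$\frac{4\sigma}{\sqrt{\mu-1}}+\frac1L\le\frac{7\sigma}{\sqrt\mu}.$$

The increase is also at most $1$. Thus $\mu^{3/2}$ increases by at most

$$\tfrac32\sqrt{\mu+1}\cdot7\sigma/\sqrt\mu\le13\sigma.$$

A call made when $\mu<2$ leaves $\mu^{3/2}\le6$. Hence $\sum\mu_i^{3/2}\le6(K+1)+13\sigma Q$, and Hölder's inequality gives

$$(M-1)^{3/2}\le\sqrt{K+1}\,\big[6(K+1)+13\sigma Q\big].$$

By (7), $6(K+1)^{3/2}$ is at most half the left-hand side. Therefore

$$26\sigma Q\sqrt{K+1}\ge(M-1)^{3/2},$$

which proves (i).

*Case (ii).* Now $\mu$ is an integer. An increase of $\mu$ raises $\mu(\mu-1)$ by $2\mu$. By Claim 6.4, the conditional expected increase of this quantity in one call is at most $32\sigma^2$. Thus

$$\mathbb E\sum\mu_i(\mu_i-1)\le32\sigma^2Q.$$

The sum is always nonnegative. On success, $\sum\mu_i=M$, so the Cauchy–Schwarz inequality and (7) give

$$\sum\mu_i(\mu_i-1)\ge\frac{M^2}{K+1}-M\ge\frac{M^2}{2(K+1)}.$$

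Success has probability at least $2/3$. Hence $96\sigma^2Q(K+1)\ge M^2$, which proves (ii). □

**Proof of Corollary 4.1.** Either $K>c\epsilon^{-2}$, or Theorem 4.1(i) gives $K\ge c(A\sigma)^{-2}\epsilon^{-2}$. □

**Proof of Theorem 5.1.** Every subgradient call is within $\sigma\eta$ of $(1-\eta)S$. By (A3), the method is interior, and its output is feasible. We first analyze it without the cutoff on projections.

For $c'$ large enough, $\delta\le\lambda/2000$. The definitions then give

$$\theta_J\le\rho\delta/\eta\le10^{-3},\qquad\lceil1/\delta\rceil\le J\le\frac{2\log(1/\eta)}\delta=\frac K{480},\qquad\lambda^2J\le1.$$

Summing a geometric series, and using $K\le\epsilon^{-2}$, we obtain

$$\sum_kN_k\le J+\frac{\theta_J^2}{(1-\beta)\lambda^2}\le J+\frac{\delta}{\eta^2\lambda^2}=O\Big(\frac{\log(2/\epsilon)}{\sigma^2\epsilon^4K}\Big).$$

This is the bound on $Q$.

Define the linear maps

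$$A(z,p,u)=(z,p,\rho u),\qquad B(z,p,u)=(\rho z,\rho p,u).$$

Since normal cones are invariant under positive scaling,

$$\mathcal M_{\rho\theta}(AW)=B\mathcal M_\theta(W).\tag{12}$$

The operator $T$ of a finite convex–concave function is maximal monotone (Ref. 15). Thus $\mathcal M_\theta$, the sum of a maximal monotone product operator and a skew linear map, is maximal monotone. By Minty's theorem, $\mathrm{Id}+\mathcal M_\theta$ is surjective (Ref. 16). We may therefore define an ideal sequence by

$$W_0^*=0,\qquad W_k^*+R_k=\beta AW_{k-1}^*,\qquad R_k\in\mathcal M_{\theta_k}(W_k^*).$$

**Claim 6.5.** For $1\le k\le J$, we have $\|R_k\|\le10\delta$ and $\|W_k^*\|\le2$.

*Proof.* The first bound implies the second. Indeed, the definition of $\mathcal M_\theta$ then gives

$$\|p_k^*\|\le1,\qquad\|z_k^*-p_k^*\|\le40\delta,\qquad\|u_k^*\|\le4(\theta_k+10\delta).$$

Put $Z_k=AW_{k-1}^*-W_k^*$. We prove by induction that $\|Z_k\|\le5\delta$ and $\|R_k\|\le10\delta$.

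The set $\mathcal M_{\theta_1}(0)$ contains a vector of norm at most $\delta$. Monotonicity gives $\|W_1^*\|\le\delta$. Since $Z_1=R_1=-W_1^*$, both bounds hold for $k=1$.

For the induction step, the definitions give

$$R_k=\beta Z_k-(1-\beta)W_k^*,\qquad R_{k+1}=Z_{k+1}-(1-\beta)AW_k^*.\tag{13}$$

By (12) and monotonicity, $\langle R_{k+1}-BR_k,Z_{k+1}\rangle\le0$. Substituting (13), we find

$$\|Z_{k+1}\|\le\|\beta BZ_k+(1-\beta)(A-B)W_k^*\|.$$

Here $\|\beta B\|=1/\rho$, $\|A-B\|=\delta$, and $1-\beta\le2\delta$. Hence

$$\|Z_{k+1}\|\le5\delta/\rho+4\delta^2\le5\delta.$$

By (13), $\|R_{k+1}\|\le5\delta+4\delta\rho\le10\delta$. □

Let $W_k$ be the actual state after cycle $k$, and let $K_k$ be the number of projections made by then.

**Claim 6.6.** We have $\mathbb EK_J\le80J$, and $\mathbb E\|W_k-W_k^*\|^2\le5$ for $k\le J$.

*Proof.* By Claim 6.5, Lemma 3.1(b) applies to cycle $k$ with $W^\circ=W_k^*$ and $R=R_k$. In that cycle,

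$$W^0-W^\circ-R=\beta A(W_{k-1}-W_{k-1}^*),\qquad\|\beta A\|\le1,\qquad\theta_k^2/N_k\le\lambda^2.$$

Induction gives

$$\mathbb E\big[\|W_k-W_k^*\|^2+K_k\lambda^2/16\big]\le5\lambda^2k.$$

Both assertions follow, since $\lambda^2J\le1$. □

**Claim 6.7.** The output $\bar z$ satisfies $\mathbb E\operatorname{gap}(\bar z)\le80\eta$.

*Proof.* Let $J'=\lceil1/\delta\rceil$. Denote by $\tau_j$ the weights of the steps in the last $J'$ cycles, and by $\Theta$ their sum. Since $\rho^{J'-1}\le3$,

$$\Theta\ge J'\theta_J/3\ge1/(3\eta),\qquad\sum\tau_j^2\le J'\lambda^2\le1.$$

For $a\in\Omega$, convexity of the squared norm gives

$$\|\beta AW-\hat a\|^2\le\|W-\hat a\|^2+4\delta.$$

Summing (2) over the last $J'$ cycles therefore yields

$$2\sum\tau_j\langle g_j,z_j-a\rangle\le\|W_{J-J'}-\hat a\|^2+4\delta J'+\tfrac14J'\lambda^2+\sum\tau_j^2(\|g_j\|+2)^2.$$

By Claims 6.5 and 6.6, the expected supremum over $a$ of the first term on the right is at most $10+2(2+\sqrt2)^2\le34$. The remaining terms have total expectation at most $15$.

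Let $\bar g_j\in T(z_j)$ be the conditional mean of $g_j$. The vectors $g_j-\bar g_j$ are martingale differences, so

$$\mathbb E\sup_{a\in\Omega}\sum\tau_j\langle\bar g_j-g_j,z_j-a\rangle\le\mathbb E\Big\|\sum\tau_j(g_j-\bar g_j)\Big\|\le1.$$

By (1) and convexity,

$$\mathbb E\sup_{a\in\Omega}G_a(\bar z)\le51/(2\Theta)\le77\eta.$$

Passing from $\Omega$ to $S$ adds at most $\sqrt2\eta$. □

By Markov's inequality, each of the events $K_J>K$ and $\operatorname{gap}(\bar z)>\epsilon$ has probability at most $1/6$. The method with the cutoff thus succeeds with probability at least $2/3$. With an exact oracle, the estimates hold without expectations, and it always succeeds. □

## 7. Conclusions

In the projection model with a fixed inner radius and exact subgradients, nondifferentiable convex minimization admits a method that stays feasible and uses $O(\epsilon^{-1})$ projections and $O(\epsilon^{-2})$ subgradients. For minimax problems in high dimension, a deterministic method can have any two of these three properties, but not all three. When the order of the subgradient count is given up, our projection bound carries an extra factor $\log(1/\epsilon)$.

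For stochastic subgradients, the trade-off is determined up to a logarithmic factor in the common range of Theorems 4.1 and 5.1. Its precise form for exact subgradients remains open.
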